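\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\F}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf A Staircase Law for Optimal Nonnegative Matrix Factorization\\ of Sparse Random Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Algorithms for nonnegative matrix factorization (NMF) are often tested on sparse random matrices, although the global optimum of these test problems is unknown. This paper determines, to leading order, how much variance an optimal factorization explains. Suppose that an $N\times N$ matrix has independent entries of variance $\sigma^2$, with about $N^\delta$ nonzero entries per row, and that the inner dimension is $N^\alpha$. For $\alpha<\delta/2$, each component explains $4\sigma^2N$, as in the singular value decomposition. Above an explicit threshold in $\alpha$, the constant $4$ is replaced by
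\[
4\cos^2\frac{\pi}{\ell+2}\in\Big\{1,\ 2,\ \frac{3+\sqrt5}{2},\ 3,\ \ldots\Big\},
\]
where $\ell$ is an explicit integer-valued function of $(\alpha,\delta)$. Breadth-first search to depth $\ell$ attains this value, and no nonnegative factorization does better. The result extends to rectangular matrices. It gives the exact limit outside a set of exponents of area less than $0.03$; in the remaining regions, it confines the value between two consecutive steps.

\section{Introduction}\label{sec:1}
Given $V\in\mathbb{R}_+^{M\times N}$ and an integer $R<\min\{M,N\}$, nonnegative matrix factorization (NMF) \cite{lee,paatero} is the problem
\begin{align}\label{nmf}
\text{Minimize } \|V-WH\|_\F^2 \text{ subject to } W\in\mathbb{R}_+^{M\times R} \text{ and } H\in\mathbb{R}_+^{R\times N}.
\end{align}
The problem is NP-hard \cite{vavasis}. Efficient algorithms with global guarantees generally assume that $V$ is close to a product of structured nonnegative factors \cite{arora,li}.

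Iiduka and Nishino \cite{iiduka} proposed a Krasnosel'ski\u\i-Mann algorithm for finding stationary points of \eqref{nmf}. They compared it with multiplicative updates and alternating least squares on random matrices, varying the size, the inner dimension $R$, and the proportion $r$ of nonzero entries. The algorithms ranked differently on sparse and dense data. Such experiments record the best value found in many runs, but they cannot show whether any run is close to optimal. This raises a basic question: what is the global optimum of \eqref{nmf} for a random matrix, as a function of $r$ and $R$? The question also matters for choosing $R$, which has been done by comparing the gain from an extra component with the gain obtainable from unstructured data \cite{kim}.

Two bounds are immediate. Let the entries have variance $\sigma^2$, let $M\geq N$, and let $1\ll R\ll N$. Once the mean is fitted, copying a column of $V$ lowers the squared error by about $\sigma^2M$ per component. The truncated singular value decomposition (SVD), which ignores the constraints, lowers it by about $\sigma^2(\sqrt M+\sqrt N)^2$. For square matrices these bounds differ by a factor of four. Lu et al.\ \cite{lu} observed numerically that the SVD bound is attained on some data sets but not on others. The closest exact result that we know is that of Montanari and Richard \cite{montanari}, which concerns one nonnegative component under Gaussian noise. We know of no published determination of the optimum for sparse random matrices with growing $R$.

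This paper shows that the answer takes a discrete sequence of values between the two bounds. Write $d=rN=N^{\delta}$ and $R=N^{\alpha}$, and for now let $M=N$. Let $\ell$ be the largest integer such that
\begin{align}\label{depth}
d^{\ell}\ll N \quad\text{and}\quad R\,d^{2\ell-1}\ll N^2 .
\end{align}
If $\alpha$ exceeds an explicit threshold $\alpha_c\leq\delta$, an optimal factorization lowers the squared error by
\[
\Big(4\cos^2\frac{\pi}{\ell+2}+o(1)\Big)\sigma^2N
\]
per component (Theorem \ref{thm:1}). Condition \eqref{depth} has a simple meaning in the bipartite graph of the nonzero entries of $V$. A component supported on a ball of radius $\ell$ occupies a rectangle with sides of order $d^{\ell}$ and $d^{\ell-1}$, and $R$ such rectangles have to fit into the matrix with little overlap.

The first contribution is an algorithm that attains this value (Algorithm \ref{algo:1}). It uses radial test vectors, which are familiar from the Alon--Boppana bound \cite{friedman,nilli} and from the spectral theory of Erd\H os--R\'enyi graphs \cite{alt}.

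The second and main contribution is the proof that no factorization does better. Bounds on the spectral behavior of a single localized vector go back to Kahale \cite{kahale} and to Brooks and Lindenstrauss \cite{brooks}. Here we need a sharp constant for many components at once, and these may be arbitrarily ill-conditioned and may cancel each other around the mean. We extend the light--heavy decomposition of Kahn and Szemer\'edi \cite{fks} to low-rank matrices by means of dimension reduction. This lets us split any factorization into $\ell+1$ layers between which the centered data matrix acts like a weighted path (Lemma \ref{lem:3}).

Section \ref{sec:2} collects the tools and states the problem. Section \ref{sec:3} gives the algorithm, the main theorem, and its proof. Section \ref{sec:4} treats $R$ proportional to $N$, the scaling used in \cite{iiduka}. Section \ref{sec:5} lists what remains open.

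\section{Mathematical preliminaries}\label{sec:2}
\subsection{Notation and definitions}\label{subsec:2.1}
We write $X\bullet Y=\mathrm{tr}(X^\top Y)$. The symbols $\|\cdot\|$, $\|\cdot\|_\F$, $\|\cdot\|_*$, and $\|\cdot\|_1$ denote the operator (or Euclidean), Frobenius, nuclear, and entrywise $\ell_1$ norms. The all-ones vector is $\one$, and $J=\one\one^\top$, with sizes given by the context. The orthogonal projections onto a subspace $\cP$ and onto its complement are $\Pi_\cP$ and $\Pi_\cP^\perp$. The {\em weight} of a row of a matrix is its squared Euclidean norm.

Positive constants $C$ and $c$ do not depend on $N$ and may change from line to line. An event holds {\em with high probability} (w.h.p.) if its probability tends to one, and {\em with overwhelming probability} if its complement has probability $O(N^{-p})$ for every $p$.

We use the following results.
\begin{itemize}
\item {\em Matrix Bernstein and Chernoff inequalities} \cite{tropp}. Let $X_i$ be independent $p\times q$ matrices with $\|X_i\|\leq b$. If they are centered and both $\sum\E X_iX_i^\top$ and $\sum\E X_i^\top X_i$ have norm at most $v$, then $\|\sum X_i\|\geq x$ with probability at most $(p+q)\exp(-x^2/(2v+2bx/3))$. If they are positive semidefinite and $\|\sum\E X_i\|\leq v$, then, for $0<\epsilon\leq1$, $\|\sum X_i\|\geq(1+\epsilon)v$ with probability at most $p\exp(-\epsilon^2v/(3b))$.
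\item {\em Talagrand's inequality}, in the form of Klein and Rio \cite{klein}. Let $S=\sup_f\sum_if_i(X_i)$, where the $X_i$ are independent and $f$ ranges over a separable family with $\E f_i(X_i)=0$, $|f_i|\leq b$, and $\sum_i\E f_i(X_i)^2\leq v$. Then
\begin{align}\label{tal}
\Pr(S\geq\E S+x)\leq\exp\Big(-\frac{x^2}{2v+4b\,\E S+3bx}\Big).
\end{align}
\item {\em The Johnson--Lindenstrauss lemma} \cite{jl}. For $0<\epsilon<1$, any $p\geq2$ vectors of norm at most one can be mapped into dimension $C\epsilon^{-2}\log p$ so that all inner products, including squared norms, change by at most $\epsilon$.
\end{itemize}

Fix $y\geq1$ and put $a=\sqrt y$. Let $\lambda_\ell$ be the largest adjacency eigenvalue of the path on the vertices $0,1,\ldots,\ell$ with successive edge weights $a,1,a,1,\ldots$. Then $\lambda_1^2=y$, $\lambda_2^2=y+1$, and $\lambda_\ell$ increases to $1+a$. For $y=1$, $\lambda_\ell=2\cos(\pi/(\ell+2))$. For all $u,z\in\mathbb{R}^{\ell+1}$,
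\begin{align}\label{path}
\sum_{j=0}^{\ell-1}\left(a\,u_{j+1}z_j+u_jz_{j+1}\right)\leq\lambda_\ell\|u\|\|z\|.
\end{align}
Indeed, this bilinear form is the direct sum of those of two paths, with weights $a,1,a,\ldots$ and $1,a,1,\ldots$. For even $\ell$, each is the reverse of the other. For odd $\ell$, their biadjacency matrices are $a\,\mathrm{Id}+S$ and $\mathrm{Id}+aS$ with $S$ a shift, and the Gram matrices differ by $(a^2-1)(\mathrm{Id}-S^\top S)\succeq0$.

\subsection{NMF of a sparse random matrix}\label{subsec:2.2}
The following assumption is in force throughout.

\begin{assum}\label{assum:1}
The entries of $V$ are $V_{ij}=\chi_{ij}\xi_{ij}$, where all the variables are independent, $\chi_{ij}$ is Bernoulli with mean $r$, and $\xi_{ij}$ has a fixed law on $[0,1]$ with positive mean. As $N\to\infty$,
\[
M/N\to y\in[1,\infty),\qquad d:=rN=N^{\delta+o(1)},\qquad R=N^{\alpha+o(1)}<N,
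\]
where $0<\delta<1$ and $0<\alpha\leq1$.
\end{assum}

Let $m$ and $\sigma^2$ be the mean and variance of $V_{ij}$.

\begin{prob}\label{prob:1}
Find the limit of the normalized variance explained per component,
\[
\Gamma:=\frac{\|V-mJ\|_\F^2-\inf_{W,H\geq0}\|V-WH\|_\F^2}{\sigma^2NR}.
\]
\end{prob}

We rescale the data as $\hat V:=V/(\sigma\sqrt N)=A+\mu J$, where $A$ is centered. Then
\begin{align}\label{entries}
\E A_{ij}^2=\frac1N,\qquad |A_{ij}|\leq\frac{C(\chi_{ij}+r)}{\sqrt d},\qquad \frac{c\sqrt d}{N}\leq\mu\leq\frac{C\sqrt d}{N},
\end{align}
and
\begin{align}\label{gain}
R\,\Gamma=\sup_{W,H\geq0}g(WH-\mu J),\qquad g(Y):=2A\bullet Y-\|Y\|_\F^2 .
\end{align}

\begin{prop}\label{prop:1}
\begin{enumerate}
\item[{\em (i)}] $\E\|A\|\leq C$, and $\|A\|\to1+a$ in probability. For each $\epsilon'>0$, there is $\epsilon>0$ such that w.h.p.\ at least $\epsilon N$ singular values of $A$ exceed $1+a-\epsilon'$.
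\item[{\em (ii)}] With overwhelming probability, every row and column of $V$ has at most $Cd$ nonzero entries, and every row and column of $A$ has $\ell_1$ norm at most $C\sqrt d$.
\item[{\em (iii)}] Fix $\eta>0$. For deterministic subspaces $\cP\subset\mathbb{R}^M$ and $\cQ\subset\mathbb{R}^N$ of dimension at most $N^{1-\eta}$, the bounds
\[
\|A\Pi_\cQ\|\leq a+o(1),\qquad\|\Pi_\cP A\|\leq1+o(1),\qquad\|\Pi_\cP A\Pi_\cQ\|=o(1)
\]
hold with overwhelming probability and in expectation, with rates independent of the subspaces.
\end{enumerate}
\end{prop}

{\em Proof:}
Part (ii) follows from Chernoff's bound and \eqref{entries}. The same argument bounds the expected largest Euclidean row and column norms of $A$ by $C$, so Seginer's theorem \cite{seginer} gives $\E\|A\|\leq C$. The other claims in (i) are the Marchenko--Pastur law \cite[Chapter 3]{bai} and convergence of the norm to its upper edge, which holds for $d/\log N\to\infty$ \cite{dumitriu}.

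For (iii), let $\zeta_i$ be the projection onto $\cQ$ of the $i$th row of $A$. Both $\zeta_i$ and $\Pi_\cP A\Pi_\cQ$ are sums of independent centered terms of norm at most $C/\sqrt d$, with variance parameter at most $N^{-\eta}$. By matrix Bernstein, both have norm at most $N^{-c}$ with overwhelming probability. Since $\sum_i\E\zeta_i\zeta_i^\top=(M/N)\Pi_\cQ$, matrix Chernoff applied to $\zeta_i\zeta_i^\top1_{\{\|\zeta_i\|\leq N^{-c}\}}$ gives the first bound. The second is symmetric. The bounds in expectation follow because $\|A\|\leq CN$ always.
$\Box$

The next proposition is deterministic. It says that, after a few coordinate directions are added to a subspace, projecting it out creates no heavy rows.

\begin{prop}\label{prop:2}
Let $T$ be a matrix with $p$ columns and $\|T\|\leq N^2$, let $I_0$ be a set of row indices, and let $\theta>0$. There is a subspace $\cP$, determined by $(T,I_0,\theta)$ and containing the coordinate vectors indexed by $I_0$, such that
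\begin{enumerate}
\item[{\em (i)}] $\dim\cP\leq|I_0|+p+Cp\,\theta^{-1}\log N$ and $\|\Pi_\cP^\perp T\|\leq N^{-10}$;
\item[{\em (ii)}] if $\|U\|\leq1$ and the rows of $U$ outside $I_0$ have weight at most $\theta$, then all rows of $\Pi_\cP^\perp U$ have weight at most $6\theta$.
\end{enumerate}
\end{prop}

{\em Proof:}
Set the rows of $T$ in $I_0$ to zero. Put $G=T^\top T+N^{-20}\mathrm{Id}$ for the current matrix $T$. As long as some row $t$ satisfies $t^\top G^{-1}t>\theta$, set the first such row to zero. Each step multiplies $\det G$ by $1-t^\top G^{-1}t<e^{-\theta}$. Since $N^{-20p}\leq\det G\leq(2N^4)^p$, there are at most $Cp\,\theta^{-1}\log N$ steps.

Let $\cP_1$ be spanned by the left singular vectors of the final matrix whose singular values are at least $N^{-10}$. Let $\cP$ be the orthogonal sum of $\cP_1$ and the coordinate directions of all deleted rows. Then (i) holds. For the final matrix, $\Pi_{\cP_1}\preceq2TG^{-1}T^\top$, so the diagonal entries of $\Pi_{\cP_1}$ are at most $2\theta$. A row of $\Pi_\cP^\perp U$ is therefore zero or has norm at most $\sqrt\theta+\sqrt{2\theta}\leq\sqrt{6\theta}$.
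$\Box$

\section{Breadth-first algorithm and the optimal value}\label{sec:3}
Regard the rows and columns of $V$ as the vertices of a bipartite graph with weighted adjacency matrix
\[
\cV:=\begin{pmatrix}0&\hat V\\ \hat V^\top&0\end{pmatrix}.
\]
Let $(c_0,\ldots,c_\ell)$ be the positive eigenvector belonging to $\lambda_\ell$, scaled so that its even and odd parts both have norm one. Algorithm \ref{algo:1} spends one component on the mean and places every other component on a ball of radius $\ell$.

\begin{algorithm}
\caption{Breadth-first NMF of depth $\ell$}\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE $V$, $R$, $\ell$, $m$, $\sigma$
\STATE Choose a uniformly random set $\mathcal{R}$ of $R-1$ column vertices
\FOR{$v\in\mathcal{R}$}
\STATE $x_0:=e_v$
\FOR{$j=0,\ldots,\ell-1$}
\STATE $\bar x:=\cV x_j$, with the entries on the supports of $x_0,\ldots,x_j$ set to zero
\STATE $x_{j+1}:=\bar x/\|\bar x\|$ (or $0$ if $\bar x=0$)
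\ENDFOR
\STATE $w_v:=\sum_{j\text{ odd}}c_jx_j\in\mathbb{R}_+^M$, \ $h_v:=\sum_{j\text{ even}}c_jx_j\in\mathbb{R}_+^N$
\ENDFOR
\STATE Return the $R$ nonnegative terms of $mJ+\sigma\sqrt N\lambda_\ell\sum_{v\in\mathcal{R}}w_vh_v^\top$
\end{algorithmic}
\end{algorithm}

Let $L\geq1$ be the largest integer with $L\delta<1$, and define
\[
\alpha_c:=\frac{1-(L-1)\delta}{2}\in\Big(\frac\delta2,\delta\Big].
\]

\begin{thm}\label{thm:1}
Suppose that Assumption \ref{assum:1} holds and $R=o(N)$.
\begin{enumerate}
\item[{\em (i)}] If $\alpha<\delta/2$, then $\Gamma\to(1+\sqrt y)^2$ in probability.
\item[{\em (ii)}] If $\alpha>\alpha_c$ and $\alpha+(2j-1)\delta\neq2$ for $j=1,\ldots,L$, then
\[
\Gamma\to\lambda_\ell^2\text{ in probability},\qquad \ell:=\max\{j\leq L\colon\alpha+(2j-1)\delta<2\}.
\]
The output of Algorithm \ref{algo:1} with this depth attains the same limit.
\item[{\em (iii)}] If $\delta/2<\alpha<\alpha_c$, then w.h.p.\ $\lambda_L^2-o(1)\leq\Gamma\leq\lambda_{L+1}^2+o(1)$. If in addition $\delta>1/2$, then $\Gamma\to\lambda_2^2=y+1$ in probability.
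\end{enumerate}
\end{thm}

By Proposition \ref{prop:1}(i), the corresponding limit for the truncated SVD is always $(1+\sqrt y)^2$. Thus NMF stops matching the SVD at $R=d^{1/2+o(1)}$. Every $\lambda_\ell^2$ occurs as the limit on an open set of exponents. For example, if $M=N$ and $\delta=0.3$, the limit is $4$ for $\alpha<0.15$, it is $(3+\sqrt5)/2$ for $0.2<\alpha<0.5$, and it is $2$ for $\alpha>0.5$.

Apart from boundary lines, the limit is left undetermined only in case (iii) with $L\geq2$. These exponents form triangles of total area $\sum_{L\geq2}1/(4L(L+1)^2)<0.03$ in the unit square.

In case (ii), any iteration that never increases the objective function remains asymptotically optimal when it starts from the output of Algorithm \ref{algo:1}. This includes the algorithm of \cite{iiduka}, whose block updates are convex combinations of the current point and a projected gradient descent step.

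\subsection{Proof of the upper bounds in Theorem \ref{thm:1}}\label{subsec:3.1}
The proof consists of four lemmas. In the first three, $k=k_N$ is an integer with $1\leq k\leq N$, and all terms $o(k)$ are uniform over the matrices concerned. Let $\cC(\theta)$ be the set of pairs $(U,Z)\in\mathbb{R}^{M\times k}\times\mathbb{R}^{N\times k}$ such that $\|U\|,\|Z\|\leq1$ and all rows of $U$ and $Z$ have weight at most $\theta$. For such a pair, $Y=UZ^\top$ satisfies
\[
\|Y\|_\F^2\leq k,\qquad\|Y\|_*\leq k,\qquad|Y_{ij}|\leq\min\{\theta,1\}.
\]
We first show that the large entries of $Y$ contribute little.

\begin{lem}\label{lem:1}
Fix $\eta>0$, let $\theta\geq r$, and put $\tau=N^\eta\theta/\sqrt d$. With overwhelming probability, and also in expectation,
\[
\sup_{(U,Z)\in\cC(\theta)}\ \sum_{i,j\colon|Y_{ij}|>\tau}|A_{ij}||Y_{ij}|=o(k),\qquad\text{where }Y=UZ^\top.
\]
\end{lem}

{\em Proof:}
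Fix $t\in\{\tau,2\tau,4\tau,\ldots\}$ with $t\leq\min\{\theta,1\}$. Fix integer powers of two $\beta_1,\beta_2\leq2\min\{\theta,1\}$ with $\beta_1\beta_2\geq t^2$. Since $\tau\geq1/N$, each of these three parameters has $O(\log N)$ values. Consider the block of $Y$ indexed by the rows of $U$ with weight in $(\beta_1/2,\beta_1]$ and the rows of $Z$ with weight in $(\beta_2/2,\beta_2]$. Its sides are at most $2k/\beta_1$ and $2k/\beta_2$. Every entry with $|Y_{ij}|>t$ lies in one of these blocks.

Apply the Johnson--Lindenstrauss lemma to the two families of rows, divided by $\sqrt{\beta_1}$ and $\sqrt{\beta_2}$, respectively. Scale back and round the coordinates to multiples of $N^{-10}$. This gives vectors of bounded norm, in dimension $C\beta_1\beta_2t^{-2}\log N$, whose inner products $\tilde Y_{ij}$ are within $t/4$ of $Y_{ij}$ on the block.

Let $\Omega$ be the set of positions in the block with $|\tilde Y_{ij}|>t/2$. It contains those with $|Y_{ij}|>t$. Moreover, $|\Omega|\leq16k/t^2$, because $|Y_{ij}|>t/4$ on $\Omega$. The set $\Omega$ is determined by the two index sets and the rounded vectors. Hence it belongs to a deterministic family whose cardinality has logarithm at most
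\[
C\Big(\frac k{\beta_1}+\frac k{\beta_2}\Big)\frac{\beta_1\beta_2}{t^2}\log^2N\leq\frac{Ck\theta}{t^2}\log^2N.
\]
Put $x=k\theta t^{-2}\log^3N\geq\log^3N$. Since $r\leq\theta$, Chernoff's bound gives $\Pr(\sum_\Omega\chi_{ij}\geq x)\leq2^{-x}$ for each fixed $\Omega$ of size at most $16k/t^2$. A union bound shows that, with overwhelming probability, $\sum_\Omega\chi_{ij}<x$ for all these sets and all parameter values.

Summing over $\beta_1$, $\beta_2$, and $t$, and using $\|Y\|_\F^2\leq k$, we obtain
\[
\sum_{|Y_{ij}|>\tau}(\chi_{ij}+r)|Y_{ij}|\leq\frac{Ck\theta\log^5N}{\tau}+\frac{rk}{\tau}.
\]
By \eqref{entries}, the supremum in the lemma is at most $CkN^{-\eta}\log^5N$. It is always bounded by a fixed power of $N$, so its expectation is also $o(k)$.
$\Box$

The next lemma extends Proposition \ref{prop:1}(iii) to subspaces selected from a large family after $A$ has been observed.

\begin{lem}\label{lem:2}
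Fix $\eta>0$ and let $r\leq\theta\leq dN^{-3\eta}$. Consider a deterministic set of at most $\exp(N^{-2\eta}kd/\theta)$ labels $s$. Each label specifies deterministic sets $I_s$ of rows and $I_s'$ of columns. It also specifies subspaces $\cP_s\subset\mathbb{R}^M$ and $\cQ_s\subset\mathbb{R}^N$ of dimension at most $N^{1-\eta}$ and a matrix $D_s$; these three objects may depend on the entries $A_{ij}$ with $i\in I_s$ or $j\in I_s'$, but on no others.

Then w.h.p.\ the following hold for every $s$ and every $(U,Z)\in\cC(\theta)$ such that $U$ vanishes on the rows in $I_s$ and $Z$ vanishes on the rows in $I_s'$:
\begin{enumerate}
\item[{\em (i)}] $A\bullet UZ^\top\leq a\|U\|_\F\|Z\|_\F+o(k)$ if the columns of $Z$ lie in $\cQ_s$;
\item[{\em (ii)}] $A\bullet UZ^\top\leq\|U\|_\F\|Z\|_\F+o(k)$ if the columns of $U$ lie in $\cP_s$;
\item[{\em (iii)}] $A\bullet UZ^\top\leq o(k)$ if both conditions hold;
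\item[{\em (iv)}] $A\bullet UZ^\top\leq C\|UZ^\top-D_s\|_*+o(k)$, with $C$ independent of $\eta$.
\end{enumerate}
\end{lem}

{\em Proof:}
Fix $s$ and condition on the entries in the rows $I_s$ and the columns $I_s'$. Let $\mathcal{K}$ be a nonempty set of admissible pairs that is fixed under this conditioning. Let $\varphi$ clip every entry of a matrix to $[-\tau,\tau]$, with $\tau$ as in Lemma \ref{lem:1}, and put
\[
S=\sup_{(U,Z)\in\mathcal{K}}A\bullet\varphi(UZ^\top).
\]
Only the remaining entries of $A$ occur in $S$. If $A'$ is an independent copy of $A$, Lemma \ref{lem:1} therefore gives
\[
\E S\leq\E\sup_{\mathcal{K}}A'\bullet UZ^\top+o(k)\leq Ck.
\]
Apply \eqref{tal} with $b=C\tau/\sqrt d=CN^\eta\theta/d$, $v=k/N\leq bk$, and $x=kN^{-\eta/4}$. It shows that $S\leq\E S+kN^{-\eta/4}$, except with probability $\exp(-cN^{-3\eta/2}kd/\theta)$. Since $kd/\theta\geq N^{3\eta}$, we can take a union bound over all labels and $O(N)$ sets $\mathcal{K}$ per label. A second use of Lemma \ref{lem:1} removes the clipping. Thus w.h.p., for all these sets,
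\begin{align}\label{typical}
\sup_{\mathcal{K}}A\bullet UZ^\top\leq\E\sup_{\mathcal{K}}A'\bullet UZ^\top+o(k),
\end{align}
where the expectation is over $A'$ only.

Let $t$ range over $k/N,2k/N,\ldots,k$. For (i), take the pairs that satisfy its hypothesis and $\|U\|_\F\|Z\|_\F\leq t$. Proposition \ref{prop:1}(iii) bounds the expectation in \eqref{typical} by $at+o(k)$. Parts (ii) and (iii) follow in the same way. For (iv), take the pairs with $\|UZ^\top-D_s\|_*\leq t$. As $\E A'\bullet D_s=0$, the expectation is at most $t\,\E\|A'\|\leq Ct$. If $\|UZ^\top-D_s\|_*>k$, then (iv) follows from $A\bullet UZ^\top\leq k\|A\|$.
$\Box$

We can now prove the central estimate. Write $n_j:=\min\{d^j,N\}$, and denote the columns of $W$ and $H^\top$ by $w_q$ and $h_q$.

\begin{lem}\label{lem:3}
Fix $\kappa>0$ and $1\leq\ell\leq L+1$. Let $k\leq dN^{o(1)}$ and $B:=N^{-2\kappa}\sqrt{n_\ell n_{\ell+1}}$. Then w.h.p.
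\[
A\bullet Y\leq\lambda_\ell\|Y\|_*+C\|Y-WH\|_*+o(k)
\]
for all $Y$ of rank at most $k$ with $\|Y\|\leq1$, and all $W\in\mathbb{R}^{M\times k}$ and $H\in\mathbb{R}^{k\times N}$ with $\sum_q\|w_q\|_1\|h_q\|_1\leq kB$.
\end{lem}

{\em Proof:}
Decreasing $\kappa$ strengthens the claim, so assume $\kappa<\min\{\delta,1-L\delta\}$. Fix a positive integer $K$ and put $\gamma=\kappa/(4K)$. It suffices to prove the bound with an additional error $Ck/\sqrt K$, where $C$ does not depend on $K$. Lemma \ref{lem:2} will always be used with $\eta=\gamma/3$.

By the SVD, $Y=UZ^\top$ with $\|U\|,\|Z\|\leq1$ and $\|U\|_\F^2=\|Z\|_\F^2=\|Y\|_*$. Multiply $U$ and $Z$ by $1-N^{-5}$ and round their entries to multiples of $N^{-10}$. This preserves the operator norm bounds and changes the quantities in the lemma by $o(1)$. We work with the rounded matrices.

{\em Step 1: Rounding the factors.}
Rescale the components so that $\|w_q\|_1=\|h_q\|_1$, setting both vectors to zero if one is zero. Then $\|W\|_1,\|H\|_1\leq k\sqrt B$. For $n\geq1$, obtain $W^{(n)}$ and $H^{(n)}$ by rounding the entries toward zero to multiples of $\sqrt B/n$. Each is $\sqrt B/n$ times an integer matrix of $\ell_1$ norm at most $kn$. Hence there are at most $\exp(Ckn\log N)$ possible pairs, and
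\begin{align}\label{round}
\|W-W^{(n)}\|_\F^2\leq kB/n,\qquad\|H-H^{(n)}\|_\F^2\leq kB/n.
\end{align}
We use a coarse resolution $n=N^{-\kappa}n_\ell$ and a fine resolution $n'=N^{-\kappa}n_{\ell+1}$.

{\em Step 2: Layers $0,\ldots,\ell-2$.}
For $p\in\{0,\ldots,K-1\}$, define
\[
\theta_j=N^{\kappa/4+p\gamma}\,\frac{d^{\ell-j}}{n_\ell}\quad(0\leq j\leq\ell-1),\qquad
\theta_*=\min\Big\{\theta_{\ell-1},\frac{N^{3\kappa/4}d}{n_{\ell+1}}\Big\}.
\]
The choice of $\kappa$ and the inequality $n_{\ell+1}\leq dn_\ell$ give, for large $N$,
\begin{align}\label{scales}
1\leq\theta_0\leq dN^{-\kappa/2},\qquad\theta_*\geq N^{\kappa/4}r,\qquad\theta_*\geq N^{\kappa/4}\theta_{\ell-1}/d.
\end{align}
The sets $\bigcup_j(\theta_j,N^\gamma\theta_j]$ are disjoint for different $p$. Choose $p$ so that the rows of $U$ and $Z$ whose weights lie in this set have total weight at most $2k/K$. Omitting these rows changes $A\bullet UZ^\top$ by at most $Ck/\sqrt K$. There are only $K$ choices of $p$, so the events used below hold w.h.p.\ for all of them.

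For $j\leq\ell-2$, let $U_j$ retain the rows of $U$ with weight in $(N^\gamma\theta_{j+1},\theta_j]$ and be zero elsewhere. Let $U_*$ retain the rows with weight at most $\theta_{\ell-1}$. Define $Z_j$ and $Z_*$ in the same way. Let $I\subset I_0$ be the sets of rows of $U$ with weight greater than $\theta_{\ell-1}$ and $\theta_*$, respectively, and define $I'\subset I_0'$ likewise for $Z$.

{\em Step 3: Layers $\ell-1$ and $\ell$.}
Apply Proposition \ref{prop:2} with $\theta=\theta_*$ to
\[
\big([\,W^{(n)},\ AZ_{\ell-2}\,],\ I_0\big)\quad\text{and}\quad\big([\,H^{(n)\top},\ A^\top U_{\ell-2}\,],\ I_0'\big),
\]
omitting the second blocks if $\ell=1$. Call the resulting subspaces $\cP$ and $\cQ$. By \eqref{scales} and $k\leq dN^{o(1)}$, their dimensions are at most $N^{1-\kappa/4+o(1)}$. Put
\[
U_{\ell-1}=\Pi_\cP U_*,\quad U_\ell=\Pi_\cP^\perp U_*=\Pi_\cP^\perp U,\qquad
Z_{\ell-1}=\Pi_\cQ Z_*,\quad Z_\ell=\Pi_\cQ^\perp Z_*=\Pi_\cQ^\perp Z.
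\]
Proposition \ref{prop:2}(ii) gives $(U_\ell,Z_\ell)\in\cC(6\theta_*)$. By subtraction, $(U_{\ell-1},Z_{\ell-1})\in\cC(12\theta_{\ell-1})$. The matrices $U_{\ell-1},U_\ell$ vanish on $I$, and $Z_{\ell-1},Z_\ell$ vanish on $I'$.

Set $u_j=\|U_j\|_\F$, $z_j=\|Z_j\|_\F$, and $t_{ij}=A\bullet U_iZ_j^\top$ for $0\leq i,j\leq\ell$. By orthogonality,
\begin{align}\label{layers}
\|u\|\|z\|\leq\|Y\|_*+o(1),\qquad A\bullet Y\leq\sum_{i,j}t_{ij}+Ck/\sqrt K+o(1).
\end{align}

{\em Step 4: Equal and adjacent layers.}
We claim that, for $0\leq j\leq\ell-1$,
\begin{align}\label{adjacent}
t_{j+1,j}\leq a\,u_{j+1}z_j+o(k),\qquad t_{j,j+1}\leq u_jz_{j+1}+o(k),\qquad t_{jj}\leq o(k).
\end{align}
For $j\leq\ell-2$, the matrices $U_j$ and $Z_j$ have at most $k/(N^\gamma\theta_{j+1})=N^{-\gamma}kd/\theta_j$ nonzero rows. By \eqref{scales}, this number is also at most $N^{1-\eta}$. Take the two row supports as the label, the corresponding coordinate subspaces as $\cP_s,\cQ_s$, and $I_s=I_s'=\emptyset$. Then Lemma \ref{lem:2} with $\theta=12\theta_j$ gives \eqref{adjacent}.

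For $j=\ell-1$, use the label
\[
s=\big(I,I',I_0,I_0',U_{\ell-2},Z_{\ell-2},W^{(n)},H^{(n)}\big).
\]
Given $s$, the subspaces $\cP$ and $\cQ$ depend only on the rows $I$ and columns $I'$ of $A$. We count the possible labels.
\begin{itemize}
\item The four index sets have size at most $k/\theta_*\leq N^{-\kappa/4}kd/\theta_{\ell-1}$.
\item The matrices $U_{\ell-2}$ and $Z_{\ell-2}$ have at most $k^2/(N^\gamma\theta_{\ell-1})\leq N^{-\gamma+o(1)}kd/\theta_{\ell-1}$ nonzero entries, each on a grid of polynomial size.
\item The count in Step 1 involves $kn\leq N^{-\kappa/2}kd/\theta_{\ell-1}$.
\end{itemize}
There are thus at most $\exp(N^{-\gamma+o(1)}kd/\theta_{\ell-1})$ labels. Lemma \ref{lem:2} with $\theta=12\theta_{\ell-1}$, $I_s=I$, and $I_s'=I'$ gives \eqref{adjacent}.

{\em Step 5: Distant layers.}
Suppose that $i\leq\ell-3$ and $j\geq i+2$. The Euclidean norms of the rows of $U_i$ sum to at most $k/\sqrt{N^\gamma\theta_{i+1}}$, and the rows of $Z_j$ have weight at most $12\theta_{i+2}=12\theta_{i+1}/d$. Proposition \ref{prop:1}(ii) yields
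\[
|t_{ij}|\leq\frac{k}{\sqrt{N^\gamma\theta_{i+1}}}\cdot C\sqrt d\cdot\sqrt{\frac{12\theta_{i+1}}{d}}\leq CkN^{-\gamma/2}.
\]
The same bound holds for $t_{ji}$. If $\ell\geq2$, Proposition \ref{prop:2}(i) gives $t_{\ell,\ell-2}=U_\ell\bullet\Pi_\cP^\perp AZ_{\ell-2}=o(1)$, and similarly $t_{\ell-2,\ell}=o(1)$.

{\em Step 6: The last layer.}
Put $D=\Pi_\cP^\perp W^{(n')}H^{(n')}\Pi_\cQ^\perp$. Then
\[
\Pi_\cP^\perp WH\Pi_\cQ^\perp-D=\Pi_\cP^\perp(W-W^{(n')})\,H\Pi_\cQ^\perp+\Pi_\cP^\perp W^{(n')}\,(H-H^{(n')})\Pi_\cQ^\perp .
\]
By \eqref{round}, Proposition \ref{prop:2}(i), and $n'\geq n$, both $\|H\Pi_\cQ^\perp\|_\F$ and $\|\Pi_\cP^\perp W^{(n')}\|_\F$ are at most $2\sqrt{kB/n}+N^{-9}$. The displayed matrix therefore has nuclear norm at most $4kB/\sqrt{nn'}+o(1)=4kN^{-\kappa}+o(1)$. Hence
\[
\|U_\ell Z_\ell^\top-D\|_*\leq\|Y-WH\|_*+o(k).
\]
Add $(W^{(n')},H^{(n')})$ to the label in Step 4. Since $\theta_*\leq\theta_{\ell-1}$ and $kn'\leq N^{-\kappa/4}kd/\theta_*$, there are at most $\exp(N^{-\gamma+o(1)}kd/\theta_*)$ extended labels. Lemma \ref{lem:2}(iv) with $\theta=6\theta_*$ gives
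\[
t_{\ell\ell}\leq C\|Y-WH\|_*+o(k).
\]

Substituting Steps 4--6 into \eqref{layers} and applying \eqref{path} proves the lemma.
$\Box$

Nonnegativity supplies the $\ell_1$ bound that Lemma \ref{lem:3} requires. The next lemma does not assume $R=o(N)$.

\begin{lem}\label{lem:4}
Suppose that $1\leq\ell\leq L+1$ and
\begin{align}\label{exponent}
2+\max\{\alpha,\delta\}-2\alpha<\min\{\ell\delta,1\}+\min\{(\ell+1)\delta,1\}.
\end{align}
Then w.h.p.\ $\Gamma\leq\lambda_\ell^2+o(1)$.
\end{lem}

{\em Proof:}
It suffices to consider $W,H\geq0$ for which $Y=WH-\mu J$ has $g(Y)\geq0$. Since $Y$ has rank at most $R+1$, this implies $\|Y\|_\F\leq2\|A\|\sqrt{R+1}\leq C\sqrt R$. By nonnegativity,
\[
\sum_q\|w_q\|_1\|h_q\|_1=J\bullet WH\leq\mu MN+\sqrt{MN}\|Y\|_\F\leq CN(\sqrt d+\sqrt R).
\]
By \eqref{exponent}, there is a fixed $\kappa>0$ such that, with $B$ as in Lemma \ref{lem:3},
\begin{align}\label{mass}
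\sum_q\|w_q\|_1\|h_q\|_1\leq N^{-\kappa}RB.
\end{align}

First suppose that $\alpha\leq\delta$. Condition \eqref{exponent} implies $\alpha>\delta/2$, so $\|\mu J\|_*\leq C\sqrt d=o(R)$. Fix $K\geq1$ and write $Y=Y_1+Y_2$, where $Y_2$ collects the terms of the SVD with singular values greater than $K$. Then $\|Y_2\|_*\leq CR/K$. Apply Lemma \ref{lem:3} with $k=R+1$ to $Y_1/K$ and $(W/K,H)$, with a zero component appended. It gives
\[
A\bullet Y\leq\lambda_\ell\|Y\|_*+CR/K+o(R).
\]
Every singular value $s$ of $Y$ satisfies $2\lambda_\ell s-s^2\leq\lambda_\ell^2$. Hence $g(Y)\leq(R+1)\lambda_\ell^2+CR/K+o(R)$, and $K$ is arbitrary.

Now suppose that $\alpha>\delta$, so that $\|\mu J\|_\F=o(\sqrt R)$. Write $WH=\sum_qs_q\hat w_q\hat h_q^\top$ with $s_q\geq0$ and nonnegative unit vectors $\hat w_q,\hat h_q$. All cross terms in $\|WH\|_\F^2$ are nonnegative, so
\[
g(Y)\leq\sum_q\big(2s_q\hat w_q^\top A\hat h_q-s_q^2\big)+o(R).
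\]
If $\|\hat w_q\|_1\|\hat h_q\|_1\leq B$, Lemma \ref{lem:3} with $k=1$ bounds the $q$th term by $\lambda_\ell^2+o(1)$, uniformly in $q$. By \eqref{mass}, the remaining $s_q$ sum to at most $N^{-\kappa}R$, so their terms contribute at most $o(R)$.
$\Box$

The upper bound in Theorem \ref{thm:1}(i) follows from $g(Y)\leq(R+1)\|A\|^2$. In case (iii), condition \eqref{exponent} with $\ell=L+1$ is exactly $\alpha>\delta/2$. In case (ii), there are three possibilities.
\begin{itemize}
\item If $\alpha\leq\delta$, then $\ell=L$, and \eqref{exponent} is exactly $\alpha>\alpha_c$.
\item If $\alpha>\delta$ and $\ell=L$, then \eqref{exponent} holds because $2-\alpha<2-\delta\leq L\delta+1$.
\item If $\alpha>\delta$ and $\ell<L$, then \eqref{exponent} reads $\alpha+(2\ell+1)\delta>2$. This holds because $\ell$ is maximal and equality is excluded.
\end{itemize}
Lemma \ref{lem:4} thus gives all the remaining upper bounds.

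\subsection{Proof of the lower bounds in Theorem \ref{thm:1}}\label{subsec:3.2}
We begin with Algorithm \ref{algo:1}. The first lemma again does not assume $R=o(N)$.

\begin{lem}\label{lem:5}
Suppose that $\ell\delta<1$ and $\alpha+(2\ell-1)\delta<2$. W.h.p.\ over $V$, the matrix $Y=\lambda_\ell\sum_{v\in\mathcal{R}}w_vh_v^\top$ from Algorithm \ref{algo:1} satisfies
\[
g(Y)\geq(\lambda_\ell^2-o(1))R-\Xi,
\]
where $\Xi\geq0$ has expectation over $\mathcal{R}$ at most $CR^2/N+o(R)$. The constant $C$ is uniform for $y$ in a bounded set.
\end{lem}

{\em Proof:}
Fix a column vertex $v$. The support of $x_j$ is the sphere of radius $j$ around $v$. By Proposition \ref{prop:1}(ii), it has at most $(Cd)^j=o(N)$ vertices for $j\leq\ell$. The vectors $x_0,\ldots,x_j$ are determined by the entries incident to the spheres of radius less than $j$. Conditionally on these entries, those joining the $j$th sphere to unvisited vertices keep their original independent laws. Dropping nonnegative cross terms gives
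\[
\|\bar x\|^2\geq\sum_px_j(p)^2\sum_{q\text{ unvisited}}\cV_{qp}^2 .
\]
The inner sums consist of independent terms in $[0,C/d]$ with mean $(1+o(1))/N$. With overwhelming probability, they equal $y+o(1)$ for even $j$ and $1+o(1)$ for odd $j$. Thus, simultaneously for all column vertices $v$, the numbers $x_{j+1}^\top\cV x_j=\|\bar x\|$ are at least the path weights $a,1,a,\ldots$, up to $o(1)$.

It follows that $w_v$ and $h_v$ are unit vectors with $w_v^\top\hat Vh_v\geq\lambda_\ell-o(1)$. The support bounds give $\mu\|w_v\|_1\|h_v\|_1\leq Cd^\ell/N=o(1)$, so $w_v^\top Ah_v\geq\lambda_\ell-o(1)$. The asserted inequality therefore holds with
\[
\Xi=\lambda_\ell^2\sum_{v,v'\in\mathcal{R},\ v\neq v'}(w_v^\top w_{v'})(h_v^\top h_{v'}).
\]

The normalizing factors are bounded below, so $0\leq x_j\leq C\cV^je_v$ entrywise. Each summand of $\Xi$ is consequently bounded by $C\sum(\cV^p)_{vv'}(\cV^{p'})_{vv'}$, where the sum is over even $p,p'\geq0$ with $p+p'\leq4\ell-2$. Since $\hat V=A+\mu J$, the matrix $\cV$ has two eigenvalues of size $O(\sqrt d)$, and all its other eigenvalues are $O(1)$. Summing over all pairs of vertices, we obtain
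\[
\sum_{v,v'}(\cV^p)_{vv'}(\cV^{p'})_{vv'}=\mathrm{tr}\,\cV^{p+p'}\leq C(d^{2\ell-1}+N).
\]
Two distinct columns both belong to $\mathcal{R}$ with probability at most $(R/N)^2$. Hence the expectation of $\Xi$ is at most $CR^2(d^{2\ell-1}+N)/N^2=CR^2/N+o(R)$.
$\Box$

If $R=o(N)$, Markov's inequality gives $\Xi=o(R)$ w.h.p. This proves the lower bound and the claim about Algorithm \ref{algo:1} in Theorem \ref{thm:1}(ii). Taking $\ell=L$ gives the general lower bound in (iii). The two remaining constructions use the mean to absorb negative entries.

\begin{lem}\label{lem:6}
{\em (i)} If $\alpha<\delta/2$, then w.h.p.\ $\Gamma\geq(1+a)^2-o(1)$.

{\em (ii)} If $\alpha<1/2<\delta$, then w.h.p.\ $\Gamma\geq y+1-o(1)$.
\end{lem}

{\em Proof:}
Put $k=R-2$ and $b=N^{-1/2}\log N$.

(i) Fix $\epsilon'\in(0,1)$ and put $s=1+a-\epsilon'$. By Proposition \ref{prop:1}(i), w.h.p.\ $A$ has $p=\lfloor\epsilon N\rfloor$ singular values greater than $s$. Let the columns of $U$ and $Z$ be the corresponding singular vectors. Choose a uniformly random orthonormal $k$-tuple $o_1,\ldots,o_k$ in $\mathbb{R}^p$, and put $u_q=Uo_q$ and $z_q=Zo_q$. Both families are orthonormal, and $u_q^\top Az_q\geq s$. Thus $Y=s\sum_qu_qz_q^\top$ has $g(Y)\geq ks^2$.

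The rows of $U$ and $Z$ have norm at most one. By concentration on the sphere, w.h.p.\ all entries of all $u_q$ and $z_q$ lie in $[-b,b]$. Now
\begin{align*}
\mu J+Y={}&s\sum_q(u_q+b\one)(z_q+b\one)^\top\\
&+\Big(\frac\mu2\one-sb\sum_q(u_q+b\one)\Big)\one^\top+\one\Big(\frac\mu2\one-sb\sum_qz_q\Big)^\top .
\end{align*}
Since $Rb^2=o(\mu)$, these are $R$ nonnegative terms of rank at most one. Letting $\epsilon'\to0$ proves (i).

(ii) Split $\hat V=[\hat V_1,\hat V_2]$ and $A=[A_1,A_2]$ after the first $k$ columns, and put $Q=A_1^\top A_2/y$. Each entry of $Q$ is a sum of independent centered terms bounded by $C/d\leq N^{-1/2}$, with total variance $O(1/N)$. By Bernstein's inequality, with overwhelming probability all entries of $Q$ lie in $[-b,b]$. Consider $X=[\hat V_1,\ \mu J+A_1Q]$. We have
\[
\mu J+A_1Q=\hat V_1(Q+bJ)+\Big(\frac\mu2\one-b\hat V_1\one\Big)\one^\top+\mu\one\Big(\frac12\one-Q^\top\one\Big)^\top .
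\]
W.h.p.\ the entries of $b\hat V_1\one$ are at most $Cb(Rr+\log N)/\sqrt d=o(\mu)$, and those of $Q^\top\one$ are at most $Rb=o(1)$. Hence $X$ is the sum of $\hat V_1[\mathrm{Id},\ Q+bJ]$ and two nonnegative rank-one matrices, so it is feasible.

The law of large numbers gives $\|A_1\|_\F^2=(y+o(1))k$. Conditionally on $A_1$, the squared column norms of $Q$ are independent with mean $\|A_1\|_\F^2/(y^2N)$. They are at most $kb^2$ with overwhelming probability and are always polynomially bounded. Chebyshev's inequality thus gives $y\|Q\|_\F^2=(1+o(1))k$ w.h.p. Finally, $\|A_1\|^2\leq y+o(1)$ by Proposition \ref{prop:1}(iii), so
\[
g(X-\mu J)=\|A_1\|_\F^2+2y\|Q\|_\F^2-\|A_1Q\|_\F^2\geq(y+1-o(1))k.
\]
This proves the lemma and completes the proof of Theorem \ref{thm:1}.
$\Box$

\section{Case where $R$ is proportional to $N$}\label{sec:4}
The experiments in \cite{iiduka} keep $M=2N$ and $R=N/5$ and report $F(W,H)=\|V-WH\|_\F/\sqrt{MN}$. If $R/N\to\rho$, then copying $R-1$ columns and fitting the others by the mean gives $F=(1+o(1))\sigma\sqrt{1-\rho}$. For sparse matrices, the density below which NMF improves on this value is $r=N^{-2/3+o(1)}$.

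\begin{thm}\label{thm:2}
Suppose that Assumption \ref{assum:1} holds and $R/N\to\rho\in(0,1)$. Let $F^\star$ be the inf of $F$ over $W,H\geq0$.
\begin{enumerate}
\item[{\em (i)}] If $\delta>1/3$, then $F^\star/\sigma\to\sqrt{1-\rho}$ in probability.
\item[{\em (ii)}] If $\delta<1/3$, then there is $c>0$ such that w.h.p.\ $F^\star/\sigma\leq\sqrt{1-\rho}-c$.
\end{enumerate}
\end{thm}

{\em Proof:}
Since $\|A\|_\F^2=(1+o(1))M$, we have $(F^\star/\sigma)^2=1-\rho\Gamma/y+o(1)$. Copying columns gives $\Gamma\geq y-o(1)$. If $\delta>1/3$, condition \eqref{exponent} holds with $\alpha=1$ and $\ell=1$, so Lemma \ref{lem:4} proves (i).

For (ii), let $R'=\lfloor\rho'N\rfloor$ with $0<\rho'<\rho$. Copy the first $R-R'$ columns. Apply Lemma \ref{lem:5} with $\ell=2$ and $R'$ components to the remaining $N'=N-R+R'$ columns, whose aspect ratio is at most $y/(1-\rho)+o(1)$. For some choice of roots, these components lower the squared error by at least
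\[
\sigma^2R'\big(M+N'-C\rho'N-o(N)\big),
\]
with $C$ independent of $\rho'$. Copying would give $\sigma^2R'(M+o(N))$. Since $N'\geq(1-\rho-o(1))N$, a small fixed $\rho'$ gives $\Gamma\geq y+c$.
$\Box$

These statements are asymptotic. The sparse test matrices in \cite{iiduka} have $d\leq1$, so their tables cannot be compared directly with the limits.

\section{Conclusion and future work}\label{sec:5}
We determined the leading-order variance explained by optimal NMF of a sparse random matrix for most values of the density and dimension exponents. For $\alpha<\delta/2$, it equals that of the SVD. For $\alpha>\alpha_c$, off the transition lines, it is given by the top eigenvalue of a finite path and is attained by breadth-first search. This provides an absolute reference value for NMF algorithms on large sparse random inputs.

We have not determined the limit in the triangles $\delta/2<\alpha<\alpha_c$ with $L\geq2$. There a ball of radius $L+1$ covers one whole side of the graph, and the natural test vector has signed entries after centering. For $L=1$, the mean absorbs them, as in Lemma \ref{lem:6}(ii). That construction does not extend to $L\geq2$, and Lemma \ref{lem:3} ignores signs, so its bound may not be sharp in these regions. The behavior on the transition lines is also open, as is the value of the limit in Theorem \ref{thm:2}(ii). Finally, it would be useful to know whether fixed point and alternating least-squares algorithms reach the optimal value from random initial points.

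\end{document}
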